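\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\s}{\hskip0.7cm}

\begin{document}

\title[RL with LFA and Two Actions Is Exponentially Hard]{Reinforcement Learning with Linear Function Approximation and Two Actions Is Exponentially Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A linear function approximator can sometimes represent the optimal action-value function exactly, as it does in LQ control. It has been an open question whether this makes control learnable from polynomially many samples when the number of actions is fixed. We show that it does not, even with two actions and known dynamics. With $d$ features and effective horizon $H$, every algorithm needs $2^{\Omega(\min\{d,H\})}$ samples to reach a fixed constant accuracy. Furthermore, we show that for episodes of fixed length $H$ the right exponent is $\min\{d,\sqrt H\}$. In both cases, upper bounds match the exponent up to logarithmic factors.
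\end{abstract}

\maketitle

\section{Introduction}

A basic task of reinforcement learning (RL) theory is to determine when control with linear function approximation (LFA) works. Q-learning with LFA may diverge \cite{baird}, and Gordon's theorem for Sarsa(0) guarantees convergence only to a region \cite{gordon}. Szita and L\H{o}rincz \cite{szita} therefore studied TD(0) and Sarsa(0) in linear-quadratic (LQ) control. There the optimal action-value function $Q^*$ is exactly linear in known features, a property now called \emph{realizability}. Polynomial sample bounds have since been proved for LQ control \cite{krauth}, for linear Markov decision processes \cite{jin,zw}, for features closed under the Bellman operator \cite{zanette}, and for features that represent the action values of every policy \cite{wgs}. Each of these settings assumes much more than realizability.

Whether realizability suffices by itself was asked in \cite{wen,dkwy}. It does for deterministic systems \cite{wen}. Weisz, Amortila and Szepesv\'ari \cite{was} gave an exponential lower bound that uses exponentially many actions; see also \cite{wwk}. The closest earlier result is by Weisz, Szepesv\'ari and Gy\"orgy \cite{wsg}. For $d$ features and fixed horizon $H$, they proved the lower bound $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ with a number of actions of order $\min\{d^{1/4},\sqrt H\}$. For a \emph{fixed} number of actions the evidence pointed the other way. Polynomially many simulator calls then suffice if the optimal state-value function is linear \cite{tensorplan}, or if $Q^*$ is linear and the transitions are deterministic \cite{wsg}. The hardness results \cite{kane,kane2} concern running time, under complexity assumptions. The case of linear $Q^*$, random transitions and a fixed number of actions was left open in \cite{wsg}, and we know of no superpolynomial sample lower bound for it.

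In this paper we settle that case: two actions already force exponentially many samples. From \cite{was,wsg} we take the general plan, which is to hide the informative rewards in states that are hard to find while the scale of the values shrinks along a trajectory. The difficulty is that splitting a choice among many actions into binary choices creates partial maxima, and these need not be linear. We overcome it with an error-correcting code and with an identity in which two nonlinear averages cancel exactly.

The result is significant for three reasons. (i) It applies to every algorithm, however it explores and however much it computes. Thus no efficiency guarantee for RL control can rest on realizability alone. (ii) The exponent is determined up to logarithmic factors. For a fixed horizon, we improve the $d^{1/4}$ of \cite{wsg} to $d$, and give an algorithm showing that $\sqrt H$ is the true order. (iii) Random stopping and a fixed horizon, which are often treated as interchangeable, turn out to have different exponents.

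\section{The two-action control problem}

Consider a system with a finite state set $X$, an initial state $x_0$ and actions $u\in\{0,1\}$. Action $u$ in state $x$ yields a reward in $[0,1]$ with mean $r(x,u)$, and a next state drawn from $P(\cdot|x,u)$. As in \cite{szita}, each step is the last one with probability $p$. We write $\gamma=1-p$, and call $H=1/p$ the effective horizon. The aim is to maximize the expected total reward. This is the discounted problem with discount factor $\gamma$.

\subsection{The action-value function}

The optimal action-value function is the unique solution of
\begin{equation}\label{e:bellman}
 Q^*(x,u)=r(x,u)+\gamma\sum_{x'}P(x'|x,u)V^*(x'),\qquad V^*(x)=\max_uQ^*(x,u).
\end{equation}
Each pair $(x,u)$ has a feature vector $\phi(x,u)\in\Real^d$ of Euclidean norm at most 1. For $B\ge1$, the problem is \emph{$(d,B)$-realizable} if $Q^*\le1$ and
\[
 Q^*(x,u)=\theta^T\phi(x,u)\quad\text{for all $x,u$}
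\]
holds for some $\theta$ with $\norm{\theta}\le B$.

\subsection{Learners}

A learner is given $X$, $x_0$, $p$, $B$ and the whole map $\phi$. It may \emph{query} any pair $(x,u)$, and receives an independent sample of the reward and the next state. It must control one test episode starting from $x_0$, and may make queries both before and during this episode. It may be randomized.

The \emph{cost} of the learner is its expected number of queries. Its \emph{loss} is $V^*(x_0)$ minus its expected total reward in the test episode. Summing \eqref{e:bellman} along the episode gives
\begin{equation}\label{e:loss}
 \text{loss}=E\sum_t\bigl(V^*(x_t)-Q^*(x_t,u_t)\bigr),
\end{equation}
where every term is nonnegative.

This model includes Sarsa, Q-learning and any other method trained on episodes, with each training step counted as a query. It also includes the online planners of \cite{was,tensorplan,wsg}, whose cost is at most $H$ times their worst-case expected number of queries per call.

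\section{Hardness}

\begin{thm}\label{t:main}
There are absolute constants $B_0,n_0,c>0$ with the following property. If\/ $\min\{d,H\}\ge n_0$, there is a finite family of $(d,B_0)$-realizable two-action problems such that every learner with loss at most $10^{-3}$ on all of them has cost at least
\[
 2^{\,c\min\{d,H\}}
\]
on one of them. The problems have the same states, features and transition probabilities, and their rewards are deterministic. In every state, the two optimal action values are equal or differ by at least $1/\min\{d,H\}$.
\end{thm}

The proof is given in Appendix~\ref{app:main}. The result is asymptotic: our $B_0$, $n_0$ and $1/c$ are very large, and we have not tried to reduce them. Dividing the rewards by $B_0$ gives the same lower bound on the cost for $B=1$, at a smaller constant accuracy. Duplicating an action extends it to any larger number of actions.

The exponent is optimal up to a factor $O(\log(dH))$, by the following bounds. They come from standard arguments, given in Appendix~\ref{app:upper}.

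\begin{thm}\label{t:upper}
For $0<\epsilon\le1/2$, there is a learner with loss at most $\epsilon$ on every $(d,B)$-realizable two-action problem, and with cost at most
\[
 \min\bigl\{(BH/\epsilon)^{O(d)},\ \poly(d)\,2^{O(H\log(1/\epsilon))}\bigr\}.
\]
\end{thm}

Theorem~\ref{t:main} also applies to the quadratic approximator of \cite{szita}. Encode a state by the vector $\mathbf x$ consisting of $\phi(x,0)$, $\phi(x,1)$, the constant 1 and a numerical label. Then $Q^*=\theta^T\phi(x,0)+u\,\theta^T(\phi(x,1)-\phi(x,0))$ is a quadratic form in $(\mathbf x,u)$. So the quadratic form of $Q^*$ does not by itself explain why LQ control is learnable.

We outline the construction. The unknown is a word $w$ of an error-correcting code. The controller holds a list of claims of the form ``$w_i=\sigma$''. Up to scaling and a known constant, the value of a list is the number $k$ of its true claims. The process repeats the cycle in Fig.~\ref{f:cycle}, where $s$ is proportional to $\min\{d,H\}$.

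\begin{figure}[ht]
\begin{tabular}{l}
\hline\hline\\
Start by guessing $4s$ symbols of $w$, one bit at a time\\
repeat\\
\s split the claims into two lists without repeated positions\\
\s keep one of the two lists at random, padded to length $44s$\\
\s while the list is longer than $s$\\
\s\s usually: two random entries are shown; discard one\\
\s\s rarely: a random entry is dropped; keep the rest or sell it\\
\s for each remaining claim and four parity checks containing it\\
\s\s name values of the other symbols that satisfy the check\\
\s replace the old claims by the named values\\
end\\[1ex]
\hline\hline
\end{tabular}
\caption{The hard control problem}\label{f:cycle}
\end{figure}

Each old claim is counted four times by the parity checks, and the split loses only a factor of two. This gain pays for the stopping probability. The list also grows, so it must be pruned. A controller that knows $w$ loses a true claim only when both entries shown are true. In a list of length $n$ this has probability $\binom k2/\binom n2$. This loss is not linear in $k$, but it is convex, so it can be refunded exactly by options to sell the list at various prices. We offer only the low prices, which use up little probability. The rest of the refund is paid as a reward. This is the only reward that depends on $w$, and it vanishes unless $k\ge n/20$. Finding such a list without knowing $w$ takes exponentially many queries.

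\section{Fixed-horizon control}

Now let every episode last exactly $H$ steps, as in \cite{was,tensorplan,wsg}. Each state carries its stage $h\in\{0,\dots,H-1\}$, we put $\gamma=1$, and $V^*=0$ after the last stage. Realizability, loss and cost are defined as before, and \eqref{e:loss} remains valid.

The last rewards must now have mean $Q^*$, so they carry information about $\theta$. About $s$ cycles, of $O(s)$ steps each, make this information exponentially small. This gives the next theorem, proved at the end of Appendix~\ref{app:main}.

\begin{thm}\label{t:fixed}
There are absolute constants $B_0,n_0,c>0$ with the following property. If\/ $\min\{d,H\}\ge n_0$, there is a finite family of $(d,B_0)$-realizable two-action problems of fixed horizon $H$, differing only in their rewards, such that every learner with loss at most $10^{-3}$ on all of them has cost at least
\[
 2^{\,c\min\{d,\sqrt H\}}
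\]
on one of them.
\end{thm}

The square root cannot be removed. We state the upper bound for any number of actions.

\begin{thm}\label{t:fixedupper}
Let $d,m\ge2$ and $0<\epsilon\le1/2$. There is a learner with loss at most $\epsilon$ on every $(d,B)$-realizable problem with $m$ actions and fixed horizon $H$, and with cost at most
\[
 \min\bigl\{(BH/\epsilon)^{O(d)},\ \poly(d,m,H,1/\epsilon)\,2^{O(\sqrt{H\log d\log m})}\bigr\}.
\]
\end{thm}

The algorithm for the second bound is shown in Fig.~\ref{f:alg} and analyzed in Appendix~\ref{app:upper}. It combines the trajectory trees of \cite{kmn} with barycentric spanners \cite{ak}. A \emph{spanner} of a stage is a set of at most $d$ of its pairs $(x_i,u_i)$ such that each feature vector of that stage has the form
\[
 \phi(x,u)=\sum_i\alpha_i(x,u)\phi(x_i,u_i),\qquad|\alpha_i(x,u)|\le1 .
\]
By Cramer's rule, a basis of maximal volume chosen among these feature vectors is a spanner. We write $\pi_\theta$ for the policy that is greedy for $\theta^T\phi$, with ties broken in a fixed order.

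Looking $\ell$ steps ahead costs a factor $m^\ell$. Errors are then multiplied by $d$ only once in every $\ell$ stages. Balancing $m^\ell$ against $d^{H/\ell}$ gives the square root.

\begin{figure}[ht]
\begin{tabular}{l}
\hline\hline\\
Set $\hat V=0$ after the last stage\\
for $h=H-1,\dots,0$\\
\s choose a spanner $(x_i,u_i)$ of stage $h$\\
\s for each $i$\\
\s\s estimate, for all $\theta$, the return of $u_i$ followed by $\pi_\theta$ from $x_i$,\\
\s\s\s over $\min\{\ell,H-h\}$ steps, with final reward $\hat V$\\
\s\s $Y_i=$ the largest of these estimates\\
\s on stage $h$, set $\hat Q(x,u)=\sum_i\alpha_i(x,u)Y_i$\\
\s on stage $h$, set $\hat V(x)=\max_u\hat Q(x,u)$, clipped to $[0,1]$\\
end\\
Act greedily with respect to $\hat Q$\\[1ex]
\hline\hline
\end{tabular}
\caption{Fitted value iteration with $\ell$-step lookahead}\label{f:alg}
\end{figure}

The two models also differ in the role of the action gap. With a fixed horizon and a simulator, an inverse polynomial gap makes realizable problems learnable at polynomial cost \cite{dkwy,li}. By the last sentence of Theorem~\ref{t:main}, this fails under random stopping.

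\appendix

\section{The hidden codeword}\label{app:code}

Fix an integer $s\ge5$. Let $N=12\cdot10^6s$, let $q=2^{28}$, and let $\F$ be the field with $q$ elements. For a word $w$, we write $w_J$ for its restriction to a set $J$ of positions.

We use a low-density parity-check code on an expander \cite{gallager,ss}. To make all sets of symbols hard to guess, we fix the set that is easiest to guess. A similar device is used in \cite{goos}.

\begin{lem}\label{l:code}
There are a set $I$ of positions, with $|I|\ge4s$, and an indexed family of $N/2$ subsets of $I$, called blocks, with the following properties.
\begin{enumerate}
\item[(a)] Each position lies in exactly six blocks. Each block has at most 12 elements, and none has exactly one.
\item[(b)] Each $A\subseteq I$ with $|A|\le67s$ meets at least $4|A|$ blocks.
\item[(c)] If $w$ is uniform on
\[
 W=\Bigl\{w\in\F^I:\ \sum_{i\in b}w_i=0\text{ for every block }b\Bigr\},
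\]
then $\Pr(w_J=\tau)\le128^{-|J|}$ for all $J\subseteq I$ and $\tau\in\F^J$.
\end{enumerate}
\end{lem}

\begin{proof}
Take six independent uniform partitions of $\{1,\dots,N\}$ into blocks of size 12. Fix a set $A$ of size $t\le67s$. In each partition, reveal the blocks of the elements of $A$ one at a time. Given the past, an element falls into a block already revealed with probability at most $11t/(N-t)\le12t/N$. If $A$ meets fewer than $4t$ blocks, this happens in at least $2t$ of the $6t$ steps. So (b) fails with probability at most
\[
 \sum_{t=1}^{67s}\Bigl(\frac{eN}t\Bigr)^t2^{6t}\Bigl(\frac{12t}N\Bigr)^{2t}
 =\sum_{t=1}^{67s}\Bigl(\frac{9216\,e\,t}N\Bigr)^t\le\sum_{t\ge1}5^{-t}<1 .
\]
Fix partitions for which (b) holds.

The words of $\F^N$ with zero sum on each block form a space $W_0$ of dimension at least $N/2$. Let $\rho(J)$ be the dimension of its restriction to $J$, and choose $J_0$ to maximize $|J_0|/4-\rho(J_0)$. Let $I$ be the complement of $J_0$, and intersect every block with $I$. This preserves (b), and identifies $W$ with the words of $W_0$ that vanish on $J_0$.

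Comparison with the empty set gives $\rho(J_0)\le N/4$. Hence $|I|\ge\dim W\ge N/4\ge4s$. For $J\subseteq I$, the restriction of $W$ to $J$ has dimension $\rho(J\cup J_0)-\rho(J_0)$, which is at least $|J|/4$ by the choice of $J_0$. Since $q^{1/4}=128$, this proves (c). A block with one element would force a symbol to be zero, contrary to (c). So (a) holds as well.
\end{proof}

The next lemma gives a property like that of batch codes \cite{ikos}. Its matching argument is familiar from expander decoding \cite{feldman}.

\begin{lem}\label{l:hall}
Let $S\subseteq I$ and $|S|\le s$. For each $i\in S$ one can choose four blocks $b_{i,1},\dots,b_{i,4}$ containing $i$, so that every position belongs to at most two of the sets $b_{i,a}\setminus\{i\}$, counted over all pairs $(i,a)$.
\end{lem}

\begin{proof}
Let $A$ be the union of the blocks meeting $S$. Then $S\subseteq A$ and $|A|\le67s$. By Lemma~\ref{l:code}(b) and Hall's theorem, we can assign to every $j\in A$ four blocks containing it, with no block assigned twice. For $i\in S$, use the blocks assigned to $i$. If $j\in b_{i,a}\setminus\{i\}$, then $j\in A$, and $b_{i,a}$ is one of the two blocks that contain $j$ but are not assigned to $j$.
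\end{proof}

A \emph{claim} is a pair $(i,\sigma)\in I\times\F$. It is true for $w$ if $w_i=\sigma$. A \emph{list} is a finite sequence of entries, each of which is a claim or a blank. A blank is never true. A list is \emph{proper} if its claims have distinct positions. Let $k_\Lambda(w)$ be the number of true entries of the list $\Lambda$.

\begin{lem}\label{l:rare}
If $\Lambda$ is a proper list of length $n\ge s$ and $w$ is uniform on $W$, then $\Pr(k_\Lambda(w)\ge n/20)\le2^{-s/20}$.
\end{lem}

\begin{proof}
Put $t=\lceil n/20\rceil$. By Lemma~\ref{l:code}(c), the probability is at most
\[
 \binom nt128^{-t}\le(20e/128)^t\le2^{-t}.\qedhere
\]
\end{proof}

The last lemma is the cancellation that makes two actions sufficient.

\begin{lem}\label{l:identity}
Let a list of length $n\ge3$ have $k$ true entries, and let $k_{-i}$ be their number after entry $i$ is deleted. If $(i,j)$ is a uniform pair of distinct indices, then
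\[
 k=E\max\{k_{-i},k_{-j}\}+\binom{n-1}2^{-1}\sum_{y=1}^{\infty}E\bigl(\max\{k_{-i},y\}-y\bigr).
\]
\end{lem}

\begin{proof}
The first maximum is $k-1$ if both entries are true, and $k$ otherwise. So its mean is $k-\binom k2/\binom n2$. Also, $\sum_{y\ge1}(k_{-i}-y)_+=\binom{k_{-i}}2$. A given pair of entries survives the deletion with probability $(n-2)/n=\binom{n-1}2/\binom n2$. Hence the second term equals $\binom k2/\binom n2$.
\end{proof}

\section{The proof of the main theorem}\label{app:main}

We first build a cyclic system of identities between functions on $W$. We then turn these identities into Bellman equations, check realizability, and bound the loss of a learner.

\subsection{Nodes and menus}

A \emph{task} consists of a set $J$ of at most 11 positions lying in one block, and a nonempty set of at most $q^{10}=2^{280}$ assignments $\tau\in\F^J$, called its answers. An answer $\tau$ makes the claims $(j,\tau_j)$, $j\in J$. The empty task has $J=\emptyset$. For each task, fix a map from $\{0,1\}^{280}$ onto its answers.

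A \emph{form} is a sequence of $4s$ tasks in which each position belongs to at most two of the sets $J$. Put $t_1=1120s$. A string of $t_1$ bits selects an answer to each task of a form. We collect the resulting claims and pad them with blanks to a list of length $44s$.

We define finitely many \emph{nodes}, arranged in levels $0,\dots,L-1$, where $L=1163s+2$. Levels are counted modulo $L$. Each node $z$ has a function $f_z:W\to\{0,\dots,44s\}$.
\begin{itemize}
\item A node of level $t\le t_1$ is a form together with a string of $t$ bits. Here $f_z(w)$ is the largest number of true claims over all completions of the string to $t_1$ bits.
\item The nodes of the remaining $43s+1$ levels are the proper lists of lengths $44s,44s-1,\dots,s$, in this order. Here $f_\Lambda=k_\Lambda$.
\end{itemize}

A \emph{menu} of level $t$ is a pair $x=((z_0,y_0),(z_1,y_1))$, where $z_0,z_1$ are nodes of level $t$ and $y_0,y_1$ are nonnegative integers with $f_{z_u}+y_u\le44s$ on $W$. Its value is
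\[
 v_x(w)=\max_{u\in\{0,1\}}\bigl(f_{z_u}(w)+y_u\bigr).
\]
We write $[z_0,z_1]$ for the menu with $y_0=y_1=0$.

\begin{lem}\label{l:cycle}
There are numbers $\mu_0,\dots,\mu_{L-1}$ such that every node $z$ of level $t$ satisfies
\begin{equation}\label{e:cycle}
 f_z(w)=\mu_t\sum_xP_z(x)v_x(w)-a_z+\xi_z(w)\qquad(w\in W).
\end{equation}
Here $P_z$ is a probability distribution on menus of level $t+1$, and $a_z\ge0$. Neither depends on $w$. Moreover:
\begin{enumerate}
\item[(a)] $\mu_t=1$ for $t<t_1$, $\mu_t\ge1$ for $t<L-1$, $\mu_{L-1}=1/4$, and $1/2\le\prod_t\mu_t\le3/4$.
\item[(b)] If $\bar a_t$ is the largest $a_z$ on level $t$, then $\sum_t\bar a_t\le53s$.
\item[(c)] $\xi_z\ge0$, and $\xi_z\equiv0$ on levels $0,\dots,t_1$. For every $z$ and uniform $w$, we have $\Pr(\xi_z(w)\ne0)\le2^{-s/20}$.
\end{enumerate}
\end{lem}

\begin{proof}
There are four kinds of level. We take $a_z=0$ and $\xi_z=0$ unless stated otherwise.

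\medskip
\underline{$\bullet$ Choosing a bit: $t<t_1$.}
Let $z0$ and $z1$ be the two extensions of the string of $z$. Then $f_z=\max\{f_{z0},f_{z1}\}$. Take $\mu_t=1$, and let $P_z$ be concentrated on $[z0,z1]$.

\medskip
\underline{$\bullet$ Splitting: $t=t_1$.}
The completed form gives a list in which each position occurs at most twice. Obtain $\Lambda'$ by blanking all second occurrences, and $\Lambda''$ by blanking all first occurrences. Both lists are proper, and $f_z=k_{\Lambda'}+k_{\Lambda''}$. Take $\mu_t=2$, and let $P_z$ choose $[\Lambda',\Lambda']$ or $[\Lambda'',\Lambda'']$ with equal probability.

\medskip
\underline{$\bullet$ Pruning: $z=\Lambda$ has length $n>s$.}
Put
\[
 K=\Bigl\lfloor\frac{n-2}{20}\Bigr\rfloor,\qquad\beta=\binom{n-1}2^{-1},\qquad
 \mu_t=1+\beta K\le1+\frac1{10(n-1)}.
\]
Let $\Lambda_{-i}$ be $\Lambda$ with entry $i$ deleted, and let $O$ be the list of $n-1$ blanks. To sample from $P_z$, draw a uniform pair $(i,j)$ of distinct indices. With probability $1/\mu_t$, take the menu $[\Lambda_{-i},\Lambda_{-j}]$. For each $y=1,\dots,K$, with probability $\beta/\mu_t$, take the menu $((\Lambda_{-i},0),(O,y))$. Lemma~\ref{l:identity} gives \eqref{e:cycle} with
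\[
 a_z=\beta\sum_{y=1}^Ky\le1,\qquad
 \xi_z(w)=\frac\beta n\sum_{i=1}^n\sum_{y>K}\bigl(k_{\Lambda_{-i}}(w)-y\bigr)_+ .
\]
If $\xi_z(w)\ne0$, then $k_\Lambda(w)\ge K+2\ge n/20$. So (c) follows from Lemma~\ref{l:rare}.

\medskip
\underline{$\bullet$ Renewing: $z=\Lambda$ has length $s$.}
Apply Lemma~\ref{l:hall} to the positions of the claims of $\Lambda$. For each claim $(i,\sigma)$ and each of its four blocks $b$, create the task on $J=b\setminus\{i\}$ whose answers are the solutions of
\[
 \sigma+\sum_{j\in J}\tau_j=0 .
\]
Since $1\le|J|\le11$, there are between 1 and $q^{10}$ answers. For each blank, create four empty tasks. By Lemma~\ref{l:hall}, these $4s$ tasks are a form. Let $z'$ be its node of level 0.

If $w_i=\sigma$, then $w_J$ is an answer, and all its $|J|$ claims are true. Otherwise $w_J$ is not an answer, but changing one symbol turns it into one. So the best answer has exactly $|J|-1+\mathbf1\{w_i=\sigma\}$ true claims. Summing over the nonempty tasks,
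\[
 f_{z'}=4k_\Lambda+\sum(|J|-1).
\]
Take $\mu_t=1/4$ and $a_z=\frac14\sum(|J|-1)\le10s$, and let $P_z$ be concentrated on $[z',z']$.

\medskip
There are $43s$ pruning levels, which gives (b). Since $s\ge5$, the product of their factors $\mu_t$ lies between 1 and
\[
 \exp\Bigl(\frac1{10}\sum_{n=s+1}^{44s}\frac1{n-1}\Bigr)\le\exp\Bigl(\frac{1/s+\ln44}{10}\Bigr)\le e^{0.4}<\frac32 .
\]
The other factors have product $1/2$. This proves (a).
\end{proof}

\subsection{The control problems}

Define
\[
 \gamma_0=\Bigl(\prod_{t=0}^{L-1}\mu_t\Bigr)^{1/L},\qquad\lambda_0=1,\qquad\lambda_{t+1}=\mu_t\lambda_t/\gamma_0 .
\]
Then $\lambda_L=1$, so $\lambda_t$ is well defined modulo $L$. The sequence increases up to $\lambda_{L-1}=4\gamma_0$. Thus, by Lemma~\ref{l:cycle}(a),
\begin{equation}\label{e:scales}
 1\le\lambda_t\le4,\qquad\frac12\le\gamma_0^L\le\frac34,\qquad
 \gamma_0\le1-\frac1{4L},\qquad\gamma_0^t\lambda_t=1\ \ (0\le t\le t_1).
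\end{equation}
Put
\[
 G_t=\sum_{j\ge0}\gamma_0^j\lambda_{t+j}\bar a_{t+j}\le\frac{4\cdot53s}{1-3/4}=848s .
\]
For $w\in W$, a menu $x=((z_0,y_0),(z_1,y_1))$ of level $t$ and $u\in\{0,1\}$, define
\begin{align*}
 r_w(x,u)&=\frac{\lambda_t\bigl(y_u+\bar a_t-a_{z_u}+\xi_{z_u}(w)\bigr)}{1024s},\\
 Q_w(x,u)&=\frac{\lambda_t\bigl(f_{z_u}(w)+y_u\bigr)+G_t}{1024s}.
\end{align*}
We have $\gamma_0\lambda_{t+1}=\mu_t\lambda_t$ and $G_t=\lambda_t\bar a_t+\gamma_0G_{t+1}$. So \eqref{e:cycle} gives
\begin{equation}\label{e:exact}
 Q_w(x,u)=r_w(x,u)+\gamma_0\sum_{x'}P_{z_u}(x')\max_{u'}Q_w(x',u').
\end{equation}
Both $r_w$ and $Q_w$ are nonnegative. As $4\cdot44+848=1024$, it follows that $0\le r_w\le Q_w\le1$.

Suppose that $H\ge4L$, so that $\gamma\ge\gamma_0$. The states of the problem $M_w$ are the menus, together with an absorbing state that has zero rewards and zero features. Action $u$ in menu $x$ pays $r_w(x,u)$. The next state is drawn from $P_{z_u}$ with probability $\gamma_0/\gamma$, and is the absorbing state otherwise. These transitions do not depend on $w$. By \eqref{e:exact}, the optimal action-value function of $M_w$ is $Q_w$ on the menus.

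To define the initial state, choose $4s$ distinct positions. For each of them, take the task on that single position in which every symbol is an answer. Let $z_{\rm in}$ be the level-0 node of this form, and let $x_0=[z_{\rm in},z_{\rm in}]$. Note that $f_{z_{\rm in}}\equiv4s$.

\begin{lem}\label{l:linear}
Let $D=6\cdot10^6q^{12}$ and $B_0=10^7q^6$. If $d\ge Ds$, there are features $\phi(x,u)\in\Real^d$, independent of $w$, and vectors $\theta_w$ such that $Q_w=\theta_w^T\phi$, $\norm{\phi}\le1$ and $\norm{\theta_w}\le B_0$.
\end{lem}

\begin{proof}
The tasks of a form use disjoint parts of the bit string. So for a node of level at most $t_1$, the maximum defining $f_z$ splits into a sum over tasks. The term of a task depends only on $w_J$ and lies in $[0,11]$. Assign each nonempty task to a block containing its positions. A block receives at most 24 tasks. For a proper list, assign each claim to a block containing its position; a block receives at most 12 claims. Finally, spread the constant $\lambda_ty_u+G_t\le1024s$ evenly over the $N/2$ blocks. In all cases we obtain
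\[
 Q_w(x,u)=\frac1{1024s}\sum_bF_{x,u,b}(w_b),\qquad0\le F_{x,u,b}\le1100,
\]
with functions $F_{x,u,b}$ on $\F^b$ that do not depend on $w$.

Use one coordinate for each block $b$ and each $\tau\in\F^b$. There are at most $q^{12}N/2=Ds$ of these, and we pad with zeros up to $d$. Let $\theta_w$ have the entries $\mathbf1\{w_b=\tau\}$, and let $\phi(x,u)$ have the entries $F_{x,u,b}(\tau)/(1024s)$. Then $Q_w=\theta_w^T\phi$, and
\[
 \norm{\theta_w}=\sqrt{N/2},\qquad\norm{\phi(x,u)}\le\frac{1100\,q^6\sqrt{N/2}}{1024s}.
\]
The product of these bounds is less than $B_0$. Divide $\phi$ by the second bound, and multiply $\theta_w$ by it.
\end{proof}

\subsection{The loss of a learner}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $s=\lfloor\min\{d/D,H/5000\}\rfloor$, which is at least 5 if $n_0$ is large. Then $H\ge4L$, and the problems $M_w$ are $(d,B_0)$-realizable by Lemma~\ref{l:linear}. The numbers $f_z(w)+y$ are integers and $\lambda_t\ge1$. So unequal action values in a state differ by at least $1/(1024s)\ge1/\min\{d,H\}$.

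Suppose that a learner has cost at most $T=2^{s/20-5}$ on every $M_w$. We show that its loss, averaged over uniform $w\in W$, exceeds $10^{-3}$. This proves the theorem for suitable $c$ and $n_0$.

\medskip
\underline{$\bullet$ Small loss requires correct guesses.}
Call the test episode alive if it has neither stopped nor been absorbed. It stays alive at each step with probability $\gamma_0$, independently of $w$ and of the past. Let $\tilde E$ denote expectation over $w$ and the run, conditioned on the episode being alive at step $t_1$. For $t\le t_1$, the history up to action $u_t$ has the same law under this conditioning as under the condition of being alive at step $t$.

Let $z(t)$ be the node chosen at step $t$, so that $z(0)=z_{\rm in}$. For $1\le t\le t_1$, the menu at step $t$ consists of the two extensions of $z(t-1)$. Therefore
\[
 V^*(x_t)-Q^*(x_t,u_t)=\frac{\lambda_t\bigl(f_{z(t-1)}(w)-f_{z(t)}(w)\bigr)}{1024s}.
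\]
Step $t$ is reached alive with probability $\gamma_0^t=1/\lambda_t$. We keep only these terms of \eqref{e:loss}. They telescope, and give
\begin{equation}\label{e:guess}
 \text{average loss}\ \ge\ \frac{4s-\tilde E\,k_\Lambda(w)}{1024s},
\end{equation}
where $\Lambda$ is the list of the learner's $4s$ guesses in the initial form.

\medskip
\underline{$\bullet$ The queries rarely reveal anything.}
From now on, all probabilities are conditioned on the episode being alive at step $t_1$. This event has probability at least $1/2$ by \eqref{e:scales}. So the conditional expected number of queries is at most $2T$, and more than $8T$ queries are made with probability at most $1/4$.

Define a reference run that uses the same randomness for the learner and for the transitions, but has every $\xi_z$ replaced by zero in the rewards. End it when the initial form is complete, and let $\Lambda^0$ be the resulting list. If it attempts more than $8T$ queries before that, or never completes the form, let $\Lambda^0$ be blank and disregard all queries after the first $\lfloor8T\rfloor$.

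The reference run is independent of $w$. Hence $\tilde E\,k_{\Lambda^0}(w)\le4s/128$, by Lemma~\ref{l:code}(c). Call one of its queries $(x,u)$ a \emph{hit} if $\xi_{z_u}(w)\ne0$. By independence and Lemma~\ref{l:cycle}(c), a hit occurs with probability at most $8T\,2^{-s/20}=1/4$.

The rewards of the test episode up to step $t_1$ do not depend on $w$. So the two runs agree until the first hit. If there is no hit and the real run makes at most $8T$ queries, then $\Lambda=\Lambda^0$. This has probability at least $1/2$, and thus
\[
 \tilde E\,k_\Lambda(w)\le4s\Bigl(\frac1{128}+\frac12\Bigr).
\]
By \eqref{e:guess}, the average loss is at least $\frac1{256}\cdot\frac{63}{128}>10^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
Let $s=\lfloor\min\{d/D,\sqrt H/40\}\rfloor$, so that $H-1\ge Ls$. The states are pairs $(h,x)$ of a stage and a menu, and the initial state is $(0,x_0)$. For $h<H-1$, action $u$ pays $\gamma_0^hr_w(x,u)$ and leads to $(h+1,x')$, with $x'$ drawn from $P_{z_u}$. At the last stage we use, as in \cite{was}, a Bernoulli reward; its mean is $\gamma_0^{H-1}Q_w(x,u)$. By \eqref{e:exact} and backward induction,
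\[
 Q^*((h,x),u)=\gamma_0^hQ_w(x,u).
\]
So the features $\gamma_0^h\phi(x,u)$ make these problems $(d,B_0)$-realizable.

The factor $\gamma_0^t$ now appears in the values instead of the survival probability. Hence \eqref{e:guess} holds without conditioning. By \eqref{e:scales}, the last rewards have mean at most $(3/4)^s\le2^{-s/20}$. Generate each of them as the indicator that a fresh uniform variable $\omega\in[0,1]$ is below its mean. In the reference run, replace these rewards by zero, and call a last-stage query a hit if $\omega<2^{-s/20}$. The reference run is independent of $w$ and of all the variables $\omega$. So each of its queries is again a hit with probability at most $2^{-s/20}$, and the rest of the preceding proof applies unchanged.
\end{proof}

\section{The proofs of the upper bounds}\label{app:upper}

The following is the trajectory-tree method of Kearns, Mansour and Ng \cite{kmn}, applied to the policies $\pi_\theta$.

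\begin{lem}\label{l:tree}
Suppose there are $m\ge2$ actions. Fix a starting state, possibly a first action, a depth $\ell$ and a function $v$ from states to $[0,1]$. Let $R(\theta)$ be the expectation of $\sum_{t<\ell}\gamma^tr_t+\gamma^\ell v(x_\ell)$ under $\pi_\theta$. With
\[
 m^\ell\poly\bigl(d,\ell,\log m,1/\eta,\log(1/\delta)\bigr)
\]
queries one obtains estimates that, with probability at least $1-\delta$, are within $\eta$ of $R(\theta)$ for all $\theta\in\Real^d$ at once.
\end{lem}

\begin{proof}
Grow a tree of depth $\ell$ by querying every action once at each vertex above that depth. This takes at most $2m^\ell$ queries. Each policy follows one path of the tree, which gives an unbiased sample of $R(\theta)$ in $[0,\ell+1]$. Average over $n$ independent trees.

In $2n$ trees there are at most $2nm^\ell$ vertices where an action is chosen. At each of them, the action of $\pi_\theta$ is determined by the $m^2$ tests $\theta^T(\phi(x,u)-\phi(x,u'))\ge0$. Homogeneous halfspaces have VC dimension $d$. So by Sauer's lemma, the policies show at most $(2nm^{\ell+2}+1)^d$ different behaviors on these trees. For $n\eta^2\ge2(\ell+1)^2$, symmetrization \cite{vc} and Hoeffding's inequality bound the failure probability by
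\[
 4\,(2nm^{\ell+2}+1)^d\exp\Bigl(-\frac{n\eta^2}{8(\ell+1)^2}\Bigr).
\]
A polynomial $n$ makes this at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:upper} and \ref{t:fixedupper}]
Since $0\le V^*\le1$, a failure event of probability $\delta$ during training adds at most $\delta$ to the loss.

\medskip
\underline{$\bullet$ The first bound in both theorems.}
The ball of radius $B$ has an $\epsilon/(4H)$-net with $n\le(1+8BH/\epsilon)^d$ points. By \eqref{e:loss}, the greedy policy of the point nearest to the true parameter has loss at most $\epsilon/2$. The total reward of an episode is at most its length, so its second moment is at most $2H^2$. By Chebyshev's inequality, $O(nH^2/\epsilon^3)$ simulated episodes per point estimate the values of all $n$ greedy policies within $\epsilon/8$, with probability at least $1-\epsilon/4$. Choosing the best estimate gives loss at most $\epsilon$.

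\medskip
\underline{$\bullet$ The second bound of Theorem~\ref{t:upper}.}
Apply Lemma~\ref{l:tree} at $x_0$ with $v=0$, $\ell=\lceil H\ln(4/\epsilon)\rceil$, $\eta=\epsilon/8$ and $\delta=\epsilon/2$. Choose the policy with the best estimate. By realizability, one of the policies $\pi_\theta$ is optimal. So the loss is at most $\gamma^\ell+2\eta+\delta\le\epsilon$.

\medskip
\underline{$\bullet$ The second bound of Theorem~\ref{t:fixedupper}.}
Run the algorithm of Fig.~\ref{f:alg}, using Lemma~\ref{l:tree} with fresh samples for each spanner pair. With logarithms to base 2, take
\[
 \ell=\Bigl\lceil\sqrt{H\log d/\log m}\,\Bigr\rceil,\qquad
 \eta=\frac\epsilon{8H\,d^{\lceil H/\ell\rceil}},\qquad\delta=\frac\epsilon{2dH}.
\]
With probability at least $1-\epsilon/2$, all estimates are accurate within $\eta$. Assume this.

Let $\Delta_h$ be the maximum of $|\hat Q-Q^*|$ on stage $h$, and let $\Delta_h=0$ for $h\ge H$. If the final reward of the lookahead were $V^*$, the largest expected return over $\theta$ would be exactly $Q^*(x_i,u_i)$, because some $\pi_\theta$ is optimal. Hence $|Y_i-Q^*(x_i,u_i)|\le\Delta_{h+\ell}+\eta$. Realizability also gives $Q^*(x,u)=\sum_i\alpha_i(x,u)Q^*(x_i,u_i)$. Therefore
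\[
 \Delta_h\le d(\Delta_{h+\ell}+\eta),\qquad\text{so}\qquad
 \Delta_h\le2\eta\,d^{\lceil H/\ell\rceil}=\frac\epsilon{4H}.
\]
By \eqref{e:loss}, the greedy policy has loss at most $2\sum_h\Delta_h\le\epsilon/2$. Finally,
\[
 m^\ell\le m\,2^{\sqrt{H\log d\log m}},\qquad d^{\lceil H/\ell\rceil}\le d\,2^{\sqrt{H\log d\log m}},
\]
and Lemma~\ref{l:tree} is used at most $dH$ times. This gives the stated cost.
\end{proof}

\end{document}
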